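# ON THE MODE OF THE HISTOGRAM FOR SUBSET SUMS

Claude

*Autonomous unpublished manuscript*

Draw $n$ integers independently and uniformly from $1,\dots,M$, where $M=2^{\kappa n+o(n)}$ and $0<\kappa<1$, and make a histogram of their $2^n$ subset sums. Is the tallest bar at the center? With probability tending to one, it is when $\kappa<\kappa_*=0.2172\ldots$. When $\kappa>\kappa_*$ and $\kappa\ne\log_2(e/2)$, its distance from the center tends to infinity. In the critical window, given the parity of the total, the location and size of the mode converge to those of a stable process minus a parabola. Behind this is a limit theorem for the deviations of the bars from a smooth curve. For $\log_2(\pi/e)<\kappa<\log_2(e/2)$ they are jointly asymptotically stable, with index between 1 and 2, and exponentially smaller than for independent sums. Finally, if a sufficiently large polynomial number of independent histograms with even totals are centered and pooled, the limit law of Diaconis and Freedman holds for $\kappa>\log_2(e/2)$ and fails for smaller $\kappa$.

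**1. Introduction.** The normal curve is flat on top, so the mode of a nearly normal histogram is decided by small irregularities. Diaconis and Freedman [8] studied this for $k$ independent copies of an integer-valued sum, whose step distribution is fixed and has a fourth moment. Let $\sigma$ be the standard deviation of the sum. For $\sigma(\log\sigma)^3\ll k\ll\sigma^5$, they found that the location of the mode is asymptotically normal and its size double-exponential. When $k$ reaches $\sigma^5$, the mode comes within a bounded distance of the mean.

Here the $k=2^n$ sums are all the subset sums of one random list of integers. Up to location and scale, their histogram is the randomization distribution for Fisher's sign-change test. Its bars count solutions of the random subset-sum problem, and its tallest bar gives the Littlewood–Offord concentration of the list. Since $\sigma=2^{\kappa n+o(n)}$, the analogy with [8] suggests normal irregularities and a threshold at $\kappa=1/5$. Both suggestions are wrong:

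- the mode leaves the center at $\kappa_*=0.2172\ldots$;
- for $0.2089<\kappa<0.4426$ the irregularities are asymptotically stable, with an index depending on $\kappa$;
- in that range, their scale varies across the bulk of the histogram as the power $1-1/\alpha$ of the height, where $\alpha$ is the index.

To state the results, let $a_1,\dots,a_n$ be independent and uniform on $\{1,\dots,M\}$, where

$$n^{-1}\log_2M\to\kappa,\qquad 0<\kappa<1.\tag{1.1}$$

Let $T=\sum a_i$, and let $\delta\in\{0,\frac12\}$ be the fractional part of $T/2$. For $x\in\delta+\mathbb Z$, the number of subsets with sum $T/2+x$ is

$$N(x)=2^n\int_{-1/2}^{1/2}F(t)\cos2\pi tx\,dt,\qquad F(t)=\prod_{i=1}^n\cos\pi a_it.\tag{1.2}$$

This is even in $x$. Separate it into a *smooth curve* and a *residual*:

$$S(x)=2^n\int_{|t|\le n/M}F(t)\cos2\pi tx\,dt,\qquad R(x)=N(x)-S(x).\tag{1.3}$$

The smooth curve is close to $l\rho(x)$, where

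$$\sigma^2=nM^2/12,\qquad l=2^n/(\sigma\sqrt{2\pi}),\qquad\rho(x)=\exp(-x^2/2\sigma^2).\tag{1.4}$$

Put

$$\varphi(\beta)=\log\int_0^1|\cos\pi y|^\beta dy=\log\frac{\Gamma(\frac{\beta+1}2)}{\sqrt\pi\,\Gamma(\frac\beta2+1)},\qquad\eta(\beta)=\beta\varphi'(\beta)-\varphi(\beta).\tag{1.5}$$

The function $\eta$ increases, with $\eta(1)=\log(\pi/e)$ and $\eta(2)=\log(e/2)$. Three values of $\kappa$ will matter:

$$\begin{gathered}\kappa_1=\log_2(\pi/e)=0.2088\ldots,\qquad\kappa_2=\log_2(e/2)=0.4426\ldots,\\ \kappa_*=\max_{1\le\beta\le2}\frac{-\varphi(\beta)}{(2\beta+1)\log2}=0.2172\ldots.\end{gathered}\tag{1.6}$$

If $\kappa_1<\kappa<\kappa_2$, define $\alpha=\alpha_n\in(1,2)$ by $n\eta(\alpha)=\log M$, and let

$$B=e^{n\varphi'(\alpha)},\qquad c_\alpha=\frac{\alpha\,(4-4/\alpha)^{\alpha/2}}{\sqrt{12(\alpha-1)\varphi''(\alpha)}}\int_0^\infty\frac{1-\cos y}{y^{1+\alpha}}\,dy.\tag{1.7}$$

If $\kappa>\kappa_2$, let

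$$\alpha=2,\qquad B=l^{-1/2},\qquad c_2=2.\tag{1.8}$$

Let $L_n\ge0$ be a point where $N$ is largest, with ties broken in any way. When $B$ is defined, put

$$m=\sigma\sqrt B,\qquad Z_n=[N(L_n)-S(0)]/(lB).\tag{1.9}$$

Finally, with $\alpha$ at its limiting value, let $X$ be the harmonizable stable process [16] determined by

$$E\exp\Big\{\mathrm i\sum\theta_\nu X(x_\nu)\Big\}=\exp\Big\{-c_\alpha\int_0^{1/2}\Big|\sum\theta_\nu\cos2\pi tx_\nu\Big|^\alpha dt\Big\}.\tag{1.10}$$

THEOREM 1.11. *Assume (1.1).*

(a) *If $\kappa<\kappa_*$, then $P\{L_n=\delta\}\to1$.*

(b) *Suppose $\kappa=\kappa_*$ and $m\to\lambda\in(0,\infty)$. Given the parity of $T$, the pair $(L_n,Z_n)$ converges in law to the almost surely unique location, and the size, of*
$$\max\{X(x)-x^2/2\lambda^2:\ x=\delta,\delta+1,\dots\}.$$

(c) *If $\kappa>\kappa_*$ and $\kappa\ne\kappa_2$, then $L_n\to\infty$ and $Z_n\to\infty$ in probability. There is a $C=C(\kappa)$ such that $L_n\le n^Cm$ and $Z_n\le n^C$ with probability tending to one.*

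Most of the work goes into the next result.

THEOREM 1.12. *Assume (1.1), with $\kappa>\kappa_1$ and $\kappa\neq\kappa_2$. Condition on the parity of $T$, and fix real $\theta_1,\dots,\theta_r$. Uniformly over $x_1,\dots,x_r\in\delta+\mathbb Z$,*

$$E\exp\Big\{\mathrm i\sum\theta_\nu\frac{R(x_\nu)}{lB}\Big\}=\exp\Big\{-c_\alpha\int_0^{1/2}\Big|\sum\theta_\nu\,\rho(x_\nu)^{1-1/\alpha}\cos2\pi tx_\nu\Big|^\alpha dt\Big\}+o(1).$$

*Moreover, $\max_x|R(x)|\le n^ClB$ with probability tending to one, for some $C=C(\kappa)$.*

What do these theorems leave out? At $\kappa\le\kappa_1$, a moment needed in §3 is infinite, and no limit law for the residuals is claimed; the mode is still settled by 1.11(a). The boundary point $\kappa_2$ is not treated. In 1.11(c), the excess of the mode over the smooth curve is determined to within a power of $n$, but I have not proved a lower bound of order $m$ for its location. A full limit law is obtained in §5 for pooled histograms with $\kappa>\kappa_2$.

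The transition at $\kappa=1$ was found by Mertens [14] and proved by Borgs, Chayes and Pittel [3], who obtained the leading term of the central counts from (1.2). That term belongs to $S$, and the effects studied here are exponentially smaller. For Poisson statistics of individual sums see [2], and for subset sums in finite groups see [13] and its references.

For sums of *independent* random products, the passage from normal to stable limits and the equation for $\alpha$ are due to Bovier, Kurkova and Löwe [4], Ben Arous, Bogachev and Molchanov [1], and Cranston and Molchanov [7]. The difficulty here is that exponentially many products are made from the same $n$ numbers. Large values of a characteristic function also govern the error in the different setting of Dolgopyat and Fernando [9]. Chakraborty [5] examines cosine products near a frequency chosen with weight $F^2$, for an extremal problem.

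**2. The smooth curve and the largest residual.** Here is a heuristic for Theorem 1.12. At a typical $t$, the factors of $F(t)$ are cosines of independent uniform angles, and $F$ behaves roughly like $M$ independent products. The largest has order $B$, and the number of peaks above $yB$ falls off like $y^{-\alpha}$. Each peak puts a cosine wave into the histogram. When $\alpha<2$, the largest few waves carry most of the energy.

Write $a$ for a uniform element of $\{1,\dots,M\}$, $e(t)=e^{2\pi\mathrm it}$, and $\|t\|$ for the distance to the nearest integer. Let $K=e^{\sqrt n}$. Positive constants $c,C$ may depend on $\kappa$ and on fixed parameters, such as the order of a moment, and $n$ is taken large. An event has *overwhelming probability* if its complement has probability $O(n^{-k})$ for every $k$.

Let $p_i(j)$ be the fraction of subsets of $a_1,\dots,a_i$ with sum $j$, and let $\hat p_i(t)=\sum p_i(j)e(tj)$. Let $F_i$ be the product of the first $i$ factors of $F$, so $|\hat p_i|=|F_i|$. With $\Theta=\{n/M<|t|\le\frac12\}$, put

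$$f_i(j)=\int_\Theta\hat p_i(t)e(-tj)\,dt,\qquad w_i(\beta)=\frac1M\Big(M\int_\Theta|F_i|^\beta\Big)^{1/\beta}.\tag{2.1}$$

Then $f_i$ is real, $R(x)=2^nf_n(T/2+x)$, and

$$f_i(j)=\tfrac12[f_{i-1}(j)+f_{i-1}(j-a_i)].\tag{2.2}$$

Summing a geometric series gives

$$|Ee(at)|\le1/(M|\sin\pi t|)\le1/(2M\|t\|).\tag{2.3}$$

In particular,

$$EF_i(t)^2\le2^{1-i}\quad\text{for }t\in\Theta,\ i\le n.\tag{2.4}$$

LEMMA 2.5. *Let $n-2\log^2n\le i\le n$, and define $S_i$ by putting $F_i$ for $F$ in (1.3). With overwhelming probability, uniformly in real $x$,*
$$S_i(x)=l[\rho(x)+o(1)],\qquad S_i(0)-S_i(x)=(1+o(1))\,l\,[1-\rho(x)].$$

*Proof.* By Hoeffding's inequality we may assume $a_1^2+\dots+a_i^2=4\sigma^2(1+O(n^{-1/3}))$. Then $F_i(z/2\pi\sigma)\to e^{-z^2/2}$ locally uniformly. Also $0\le F_i(z/2\pi\sigma)\le e^{-z^2/3}$ while $|z|/2\pi\sigma\le1/2M$, because $\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$.

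For $1/2M\le t\le n/M$, (2.3) gives $E\sin^2\pi at\ge1/6$. The function $\sum_{k\le i}\sin^2\pi a_kt$ has derivative at most $\pi nM$ in absolute value. So Hoeffding's inequality on a grid of $n^2$ points bounds it below by $cn$ throughout this range, with overwhelming probability. Thus $|F_i|\le e^{-cn}$ there, and
$$\int(1+z^2)\,\big|F_i(z/2\pi\sigma)1\{|z|\le2\pi\sigma n/M\}-e^{-z^2/2}\big|\,dz=o(1).$$
Both claims follow. For the second, use $1-\cos zy\le C(1+z^2)(1-e^{-y^2/2})$. □

A *$J$-relation* for $\mathbf t=(t_1,\dots,t_k)$ is a nonzero integer vector $z$, with entries at most $J$ in absolute value, such that $\|z\cdot\mathbf t\|\le J/M$. Call $\mathbf t$ *$J$-free* if it has none.

LEMMA 2.6. *Fix $k$, and let $\mathbf t$ be $K^{1/3}$-free. Then $(a\mathbf t\bmod2,\ a\bmod2,\ a/M)$ can be coupled with a uniform point of $(\mathbb R/2\mathbb Z)^k\times\{0,1\}\times[0,1]$ at expected distance $O(K^{-c})$.*

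*Proof.* By Kantorovich duality it suffices to compare expectations of 1-Lipschitz functions. Put $J=K^{1/3}$, and cut $\{1,\dots,M\}$ into runs whose lengths are of order $M/\sqrt J$. On a run, $a/M$ is constant to within $O(J^{-1/2})$. Also, each nontrivial character $e(a(z\cdot\mathbf t+z_0)/2)$, with $|z|_\infty\le J$ and $z_0\in\{0,1\}$, has average $O(J^{-1/2})$ over the run. Now replace the function by its Fejér mean of order $\lfloor J^{1/4k}\rfloor$ in the first $k$ variables. The error is $O(J^{-c})$, and only $O(J^{1/4})$ characters occur. □

The numbers $t\in[0,1]$ which are not $K$-free have measure at most $2K^2/M$. Use (2.4) for these and Lemma 2.6 for the rest. For $1\le\beta\le3$ and $i\le n$, the result is

$$E(Mw_i(\beta))^\beta\le C\big(Me^{i\varphi(\beta)}+K^2\,2^{-i\min(\beta,2)/2}\big).\tag{2.7}$$

The next lemma will turn this into a bound for the largest residual. Its exponential potential is taken from Jaber, Kumar and Zuckerman [12]. Halving the parameter at bad steps supplies the small failure probability needed here.

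LEMMA 2.8. *Let $0\le g\le s$ on $\mathbb Z$, with $\sum g\le Mw$. Let $b_1,\dots,b_D$ be independent copies of $a$, where $D\le n$. With overwhelming probability, uniformly in $g$ and $D$,*
$$\sup_j\,2^{-D}\sum_{\epsilon\in\{0,1\}^D}g(j-\epsilon\cdot b)\le n^4w+n^22^{-D}s.$$

*Proof.* Let $U(g,\theta)=M^{-1}\sum_j(e^{\theta g(j)}-1)$. Start with $\theta_0=\min\{1/s,\ 1/(4n^22^Dw)\}$, so that $U\le2\theta_0w\le2^{-D}/2n^2$. At each step, replace $g$ by $g'=g+g(\cdot-b)$, using the next $b$. Then $U(g',\theta)=2U+Y$, where
$$Y=M^{-1}\sum_j(e^{\theta g(j)}-1)(e^{\theta g(j-b)}-1)\ge0,\qquad E\{Y\mid\text{past}\}\le U^2.$$
Call the step bad if $Y>U/D$, and in that case halve $\theta$. By convexity, $U(g',\theta/2)\le U(g,\theta)$. So every step multiplies $U$ by at most $2+1/D$, and $U\le2^{i-D}/n^2$ after $i$ steps.

The next step is therefore bad with conditional probability at most $D2^{i-D}/n^2$. These bounds add to at most $1/n$, so $k$ or more bad steps occur with probability at most $n^{-k}$. Otherwise the final $\theta$ is at least $2^{-k}\theta_0$, and $U\le1$ forces $\theta\sup g\le\log(1+M)\le n$ for the final $g$. This gives the claim once $n\ge2^{k+2}$. □

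PROPOSITION 2.9. *Fix $\tau\in(\frac12,\frac2\pi)$. There is a $C=C(\tau)$ such that for $1<\beta\le2$, with overwhelming probability,*
$$\sup|f_i|\le n^C\Big(\tau^i+\max_{k\le i}\tau^{i-k}w_k(\beta)\Big)\quad\text{for all }i\le n.$$

*Proof.* Let $\beta'$ be conjugate to $\beta$. The Hausdorff–Young inequality gives $\sum|f_i|^{\beta'}\le Mw_i^{\beta'}$. Hence $g=|f_i|1\{|f_i|>w_i\}$ has sum at most $Mw_i$. Take $D=\lceil2\log n/\log2\tau\rceil$. By (2.2) and Lemma 2.8, applied conditionally on $a_1,\dots,a_i$,
$$\sup|f_{i+D}|\le2n^4w_i+\tau^D\sup|f_i|.$$
Iterate this, noting that $\sup|f_i|\le1$ and that $\tau^{-D}$ is at most a power of $n$. □

COROLLARY 2.10. *Let $\beta=\beta_n\le 2$ converge to a limit in $(1,2]$, and put $b=(Me^{n\varphi(\beta)})^{1/\beta}+K^22^{-n/2}$. There is a $C$ such that for $Q\ge1$ and every $k$,*
$$P\{\max|R|>Qn^Clb\}\le1/Q+O(n^{-k}).$$

*Proof.* By Jensen's inequality, $e^{\varphi(\beta)/\beta}\ge e^{\varphi(1)}=2/\pi$. So (2.7) gives $Ew_i\le C(\pi/2)^{n-i}b/M$. Next, $b/M\ge2^{-n}(2^n/M)^{1-1/\beta}\ge\tau^n$ if $\tau$ is close enough to $\frac12$. Apply Proposition 2.9 and Markov's inequality. □

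**3. The stable limit.** This section proves Theorem 1.12 for $\kappa_1<\kappa<\kappa_2$. Then $\alpha$ converges to a point of $(1,2)$, and

$$B^\alpha=Me^{n\varphi(\alpha)},\qquad B\ge e^{n\varphi'(1)}=(2/e)^n\ge e^{cn}2^{-n/2}.\tag{3.1}$$

So the bound on $\max|R|$ is Corollary 2.10 with $\beta=\alpha$ and $Q=n$.

Put $V=M\sqrt n$, $G=F/B$ and $\omega(y)=e^{-\varphi(\alpha)}|\cos\pi y|^\alpha$. Thus $\omega$ has mean one, and
$$|G(t)|^\alpha=M^{-1}\prod_i\omega(a_it).$$
Let $\Omega$ be the set of $K$-free points of $(0,\frac12]$, and let $g(t)=\sum\theta_\nu\cos2\pi tx_\nu$. By (2.4) and (3.1), the integral of $V|G|$ over $(n/M,\frac12]\setminus\Omega$ has expectation $o(1)$. Hence

$$\sum\theta_\nu\frac{R(x_\nu)}{lB}=\sqrt{\frac{2\pi}3}\;V\int_\Omega G(t)g(t)\,dt+o_P(1).\tag{3.2}$$

The estimates below use only a bound on $|g|$, which is why they are uniform in the $x_\nu$.

Given a $K$-free tuple $t_1,\dots,t_k$, we have $a_i(t_\mu+v/V)=a_it_\mu+(a_i/M)v/\sqrt n$. In the *ideal model* these angles are replaced by $\xi_{i\mu}+u_iv/\sqrt n$, and the parities of the $a_i$ by fair bits. The $\xi_{i\mu}$ are uniform modulo 2, the $u_i$ are uniform on $[0,1]$, and all these variables are independent.

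LEMMA 3.3. *For $t\in\Omega$, $|v|\le\sqrt n$ and $y>0$,*
$$P\{|G(t)G(t+v/V)|\ge y^2\}\le CV^{-1}y^{-\alpha}e^{-cv^2}.$$
*The same holds in the ideal model.*

*Proof.* We have $|G(t)G(t+v/V)|^{\alpha/2}=M^{-1}\prod\psi_i$, where the $\psi_i$ are independent copies of a variable $\psi$. In the ideal model, $\psi=\sqrt{\omega(\xi)\omega(\xi')}$ with $\xi'=\xi+uv/\sqrt n$. Since $\cos^2\pi y$ is a Lipschitz function of $\sqrt{\omega(y)}$,
$$1-E\psi=\tfrac12E\big(\sqrt{\omega(\xi)}-\sqrt{\omega(\xi')}\big)^2\ge cE\{1-\cos(2\pi uv/\sqrt n)\}\ge cv^2/n.$$
By Lemma 2.6, $(E\psi)^n\le Ce^{-cv^2}$ in both models.

Tilt each coordinate by $\psi/E\psi$. For small $u$, $\psi$ is close to $\omega(\xi)$. So under the tilted law, in either model, $\psi$ falls near $1$ and near $1/4$ with probabilities bounded below. Thus no unit interval contains $\log\psi$ with probability above $1-c$. By the Kolmogorov–Rogozin inequality [15], every unit interval then contains $\sum\log\psi_i$ with tilted probability $O(n^{-1/2})$. Undo the tilt, and sum a geometric series over the unit intervals above $\log(My^\alpha)$. □

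The next lemma shows that arithmetic relations do not produce simultaneous peaks.

LEMMA 3.4. *Let $t_0,\dots,t_k\in\Omega$. Suppose $(t_1,\dots,t_k)$ is $K$-free, and $|t_0-t_\nu|\ge1/M$ for all $\nu\ge1$. Then for some $\mu\ge1$,*
$$E\Big\{|G(t_0)G(t_\mu)|^{\alpha/2}\prod_{\nu\ne0,\mu}|G(t_\nu)|^\alpha\Big\}\le M^{-k}e^{-cn}.$$

*Proof.* Let $J=K^{1/3}$. We first find $\mu\ge1$ such that deleting $t_\mu$ leaves a $J$-free tuple. If the whole tuple is $J$-free, any $\mu$ will do. Otherwise take a $J$-relation $z$. By the hypotheses, $z_0\ne0$ and $z_\mu\ne0$ for some $\mu\ge1$. Suppose $z'$ were a $J$-relation with $z'_\mu=0$. Then $z'_0\ne0$, and $z_0'z-z_0z'$ would be a $2J^2$-relation for $(t_1,\dots,t_k)$, which is impossible.

Write $\omega_\nu=\omega(at_\nu)$ and $\Pi=\prod_{\nu\ne0,\mu}\omega_\nu$. The expectation in the lemma is $M^{-k}(E\,\Pi\sqrt{\omega_0\omega_\mu})^n$. Lemma 2.6 applies to both $\Pi\omega_0$ and $\Pi\omega_\mu$, so
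$$E\,\Pi\sqrt{\omega_0\omega_\mu}=1+O(K^{-c})-\tfrac12E\,\Pi(\sqrt{\omega_0}-\sqrt{\omega_\mu})^2.$$
Each of $\|2t_0\|$, $\|2t_\mu\|$ and $\|t_0+t_\mu\|$ exceeds $K/M$. So (2.3) gives
$$E(\cos2\pi at_0-\cos2\pi at_\mu)^2=1-E\cos2\pi a(t_0-t_\mu)+o(1)\ge\tfrac13.$$
Hence $|\sqrt{\omega_0}-\sqrt{\omega_\mu}|\ge c_1$ with probability at least $c_1$, for some $c_1>0$. By Lemma 2.6 there is a $c'>0$ with $P\{\Pi<c'\}\le c_1/2$. So $E\,\Pi(\sqrt{\omega_0}-\sqrt{\omega_\mu})^2$ is bounded below. □

Now split $G$ according to size. Let $\chi$ decrease from 1 on $[0,1]$ to 0 on $[2,\infty)$. Take it in the Gevrey class of order 2, so that the Fourier transform of $e^{s/2}\chi(e^s)$ is $O(\exp(-c\sqrt{|\theta|}))$. For $0<\varepsilon\le\frac12$ write $y=h_0(y)+h(y)+h_\infty(y)$, where
$$h_0(y)=y\chi(|y|/\varepsilon),\qquad h_\infty(y)=y[1-\chi(\varepsilon|y|)].$$
Then $h$ is smooth and odd, with compact support away from 0. Let $\Lambda=V\int_\Omega h(G)g\,dt$, and define $\Lambda_0$ and $\Lambda_\infty$ in the same way.

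LEMMA 3.5. *With $C$ independent of $\varepsilon$,*
$$E|\Lambda_\infty|\le C\varepsilon^{\alpha-1},\qquad E\Lambda_0^2\le C\varepsilon^{2-\alpha}+o(1).$$

*Proof.* The first bound follows from Lemma 3.3 with $v=0$. For the second, $V^2|Eh_0(G(t))h_0(G(t'))|$ must be integrated over three kinds of pairs.

For $t'=t+v/V$ with $|v|<\sqrt n$, integrating the tail bound in Lemma 3.3 gives
$$E|h_0(G(t))h_0(G(t'))|\le C\varepsilon^{2-\alpha}V^{-1}e^{-cv^2}.$$
These pairs contribute at most $C\varepsilon^{2-\alpha}$.

The other pairs which are not $K$-free have measure $O(K^3/M)$. Since $|h_0(y)|\le|y|^{\alpha/2}$, Lemma 3.4 bounds their contribution by $CnK^3e^{-cn}$.

For $K$-free pairs the signs cancel. By Fourier inversion,
$$h_0(y)=\int q(\theta)\,\mathrm{sgn}(y)|y|^{1/2+\mathrm i\theta}d\theta,\qquad|q(\theta)|\le C_\varepsilon e^{-c\sqrt{|\theta|}}.$$
The function $\psi_\theta(y)=\mathrm{sgn}(\cos\pi y)|\cos\pi y|^{1/2+\mathrm i\theta}$ has mean zero modulo 2, and Hölder-$\frac12$ norm $O(1+|\theta|)$. So Lemma 2.6 gives $|E\psi_\theta(at)\psi_{\theta'}(at')|\le1/n$ when $|\theta|,|\theta'|\le n^3$. Since the $a_i$ are independent,
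$$|Eh_0(G(t))h_0(G(t'))|\le C_\varepsilon B^{-1}\big(n^{-n}+e^{-cn^{3/2}}\big)=o(V^{-2}).\qquad\square$$

To describe the middle term, put
$$\gamma=\frac{\pi^2\alpha}{3(\alpha-1)},\qquad A=\frac1{2\pi}\sqrt{\frac{\alpha\gamma}{\varphi''(\alpha)}},\qquad H_t(y)=\int h(ye^{-\gamma v^2/2})\,g(t+v/V)\,dv.$$
Let $\Lambda'$ be the sum of $H_t(y)$ over a Poisson process on $(0,\frac12)\times\mathbb R$ with intensity $\frac12A|y|^{-1-\alpha}dt\,dy$. For fixed $\varepsilon$, the function $H$ is bounded and vanishes for $|y|<\varepsilon$.

LEMMA 3.6. *For fixed $\varepsilon$ and $r$, and given the parity of $T$, $E\Lambda^r=E(\Lambda')^r+o(1)$.*

*Proof.* Let $I$ be the indicator of the given parity, so $EI\to\frac12$. Write $EI\Lambda^r$ as $V^r$ times an integral over $(t_1,\dots,t_r)\in\Omega^r$.

*Step 1: only clusters count.* Scan the points in order. Call a point a *leader* if it forms a $K$-free tuple with the preceding leaders. Suppose there are $k$ leaders. Given them, each other point satisfies a $K$-relation in which its own coefficient is nonzero, so it lies in a set of measure at most $K^C/M$.

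We have $|h(y)|\le C\min(1,|y|^{\alpha/2},|y|^\alpha)$. Thus the integrand is $O(M^{-k})$, by Lemma 2.6. If some point is at distance $1/M$ or more from every leader, it is $O(M^{-k}e^{-cn})$, by Lemma 3.4. Such tuples contribute $O(K^Ce^{-cn})$. Tuples whose leaders are not $2K$-free contribute $O(K^C/M)$, since those leaders are confined to a set of measure $K^C/M$.

In the remaining tuples, each point is within $1/M$ of exactly one leader. It cannot precede that leader, for then it would have been chosen itself. These tuples are therefore described exactly as follows. Choose a partition of $\{1,\dots,r\}$ into $k$ blocks. Choose a $2K$-free tuple of leaders, indexed by the least elements of the blocks. For $\nu$ in the block led by $\mu$, put $t_\nu=t_\mu+v_\nu/V$, with $|v_\nu|<\sqrt n$ and $v_\mu=0$. The partition contributes

$$\iint V^k\,E\Big\{I\prod_\nu h(G(t_\nu))\Big\}\prod_\nu g(t_\nu)\;d(\text{leaders})\,dv.\tag{3.7}$$

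*Step 2: passage to the ideal model.* Replace the $n$ coordinates one at a time, using the coupling of Lemma 2.6. Since $h(y)$ and $yh'(y)$ are bounded,
$$|h(zy)-h(z'y)|\le C\min\{1,|z-z'|/|z'|\}\le C|z-z'|^{1/3}|z'|^{-1/3}.$$
Take $z$ and $z'$ to be the true and ideal cosines in the coordinate being replaced. The right side has expectation $O(K^{-c})$ by Hölder's inequality. The parities differ with probability $O(K^{-c})$.

Both products in question vanish unless, at every leader, the value of $G$ with this factor omitted is at least $\varepsilon$ in modulus. That event is independent of the coordinate being replaced. Its probability is $O(M^{-k})$, by Markov's inequality with exponent $\alpha$ at each leader. So the expectation in (3.7) changes by $O(nM^{-k}K^{-c})$ in all, which is negligible. In the ideal model, $I$ contributes a factor $\frac12$, and the expectation does not depend on the positions of the leaders.

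*Step 3: domination.* Let $\nu$ maximize $|v_\nu|$. Apply Lemma 3.3 to $t_\nu$ and its leader, and with $v=0$ to each other leader. These $k$ events are independent in the ideal model. Hence the integrand of (3.7) is $O(\exp(-c\max v_\nu^2))$, and we may pass to the limit with $v$ fixed.

*Step 4: the shape of a peak.* Tilt every $\xi_{i\mu}$ by $\omega$, and write $\tilde E$ for the new expectation. With $s_\mu=\log|G(t_\mu)|$,
$$V^kE\prod_\nu h(G(t_\nu))=n^{k/2}\,\tilde E\Big\{\prod_\mu e^{-\alpha s_\mu}\prod_\nu h(G(t_\nu))\Big\}.$$
The $s_\mu$ are now independent sums of $n$ independent centered terms of variance $\varphi''(\alpha)$. By (1.5), the characteristic function of a term is $O(|\theta|^{-1/2})$, uniformly in $\alpha$. So the local limit theorem for densities applies: $\sqrt n$ times the density of $s_\mu$ is bounded, and equals $(2\pi\varphi''(\alpha))^{-1/2}+o(1)$ on bounded sets. Only a bounded set matters, because of the support of $h$.

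From (1.5), $\tilde E\sec^2\pi\xi=\alpha/(\alpha-1)$. Since $\alpha$ stays away from 1, $\sec^2\pi\xi$ also has a bounded moment of some order greater than one. Call a set of indices $i$ *regular* if, for every leader:

- the averages over it of $u_i^2$ and $u_i^2\sec^2\pi\xi_{i\mu}$ are within $\delta_n$ of their means;
- on it, $|\sec\pi\xi_{i\mu}|\le\delta_n\sqrt n$.

If $\delta_n\to0$ slowly, each half of $\{1,\dots,n\}$ is regular with probability tending to one. Given either half, $(s_\mu)$ has density $O(n^{-k/2})$. So outcomes with an irregular half contribute $o(1)$.

When both halves are regular, $G(t_\mu+v/V)$ has the sign of $G(t_\mu)$, and Taylor's formula gives
$$\log|G(t_\mu+v/V)|=s_\mu-\frac{\pi v}{\sqrt n}\sum_iu_i\tan\pi\xi_{i\mu}-\frac{\gamma v^2}2+o(1).$$
Condition on all the $u_i$ and $|\cos\pi\xi_{i\mu}|$. This fixes the $s_\mu$ and decides regularity. The signs of the cosines and of the tangents remain independent and fair. By Lindeberg's theorem, the coefficients of $v$ are asymptotically independent normals with variance $\gamma/\alpha$.

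Apart from the factor $\frac12$ and an error $o(1)$, (3.7) is therefore a product over blocks of
$$\frac1{\sqrt{2\pi\varphi''(\alpha)}}\iiint e^{-\alpha s}\,E\prod_\nu h\Big(\pm e^{s+\zeta v_\nu\sqrt{\gamma/\alpha}-\gamma v_\nu^2/2}\Big)\,g(t+v_\nu/V)\;ds\,dv\,dt.$$
Here $0<t<\frac12$, $\zeta$ is standard normal, and the sign is fair and common to the block.

*Step 5: centering at the peak.* Put $v_*=\zeta/\sqrt{\alpha\gamma}$ and $\log y=s+\zeta^2/2\alpha$. The argument of $h$ becomes $\pm y\exp\{-\gamma(v_\nu-v_*)^2/2\}$. The measure in $(s,\zeta)$, constant included, becomes $Ay^{-1-\alpha}dy\,dv_*$. Take $t+v_*/V$ and the $v_\nu-v_*$ as new variables. The shift in the range of $t$ costs $o(1)$, by dominated convergence. A block of size $j$ then gives
$$\tfrac12A\int_0^{1/2}\!\!\int_{\mathbb R}H_t(y)^j|y|^{-1-\alpha}\,dy\,dt.$$
This is the $j$th cumulant of $\Lambda'$. Summing over partitions yields its $r$th moment. □

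For fixed $\varepsilon$, the variables $\Lambda'$ have uniformly bounded exponential moments. So their subsequential limits are determined by moments, and the characteristic functions of $\Lambda$ and $\Lambda'$ differ by $o(1)$. Now
$$\log Ee^{\mathrm i\theta\Lambda'}=-A\int_0^{1/2}\!\!\int_0^\infty[1-\cos\theta H_t(y)]\,y^{-1-\alpha}dy\,dt.$$
We have $|H_t(y)|\le C|y|$ for all $\varepsilon$. As $\varepsilon\to0$, uniformly in $t$ and $n$, $H_t(y)$ tends to
$$y\int e^{-\gamma v^2/2}g(t+v/V)\,dv=y\sqrt{2\pi/\gamma}\,\sum\theta_\nu\,\rho(x_\nu)^{1-1/\alpha}\cos2\pi tx_\nu.$$
Take $\theta=\sqrt{2\pi/3}$, as (3.2) requires. Let $n\to\infty$ and then $\varepsilon\to0$, using Lemma 3.5. Since $4\pi^2/3\gamma=4-4/\alpha$, the constant which results is $c_\alpha$. This proves Theorem 1.12 for $\kappa<\kappa_2$.

COROLLARY 3.8. *For $\kappa_1<\kappa<\kappa_2$, the variable $\sup_x|R(x)|/[lB(1+|x|)]$ is bounded in probability.*

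*Proof.* Take $\varepsilon=\frac12$ and $g(t)=\cos2\pi tx$. The error in (3.2) is bounded independently of $x$. So is $|\Lambda+\Lambda_\infty|\le V\int_\Omega|G|1\{|G|\ge\frac12\}$, whose mean is bounded by Lemma 3.3. Finally, $P\{|\Lambda_0|>y(1+|x|)\}\le Cy^{-2}(1+|x|)^{-2}$, which can be summed over $x$. □

**4. The mode.** Theorem 1.11 will now be deduced. For $\kappa>\kappa_2$ the argument uses the remaining case of Theorem 1.12, which is proved independently in §5.

First, the constants. We have $\varphi'(1)=\log2-1$ and $\varphi'(2)=\frac12-\log2$. The increasing function $2\eta+\varphi'$ equals $\log(2\pi^2)-3<0$ at 1 and is positive at 2. Its sign is opposite to that of the derivative of $-\varphi(\beta)/(2\beta+1)$. So the maximum in (1.6) is attained at its zero $\beta_*\in(1,2)$, which is about $1.033$, and
$$\kappa_*\log2=\eta(\beta_*)=-\varphi'(\beta_*)/2.$$
It follows that $\kappa_1<\kappa_*<1/4$. Moreover, $n^{-1}\log m=\eta(\alpha)+\varphi'(\alpha)/2+o(1)$ for $\kappa_1<\kappa<\kappa_2$, while $m=2^{n(5\kappa-1)/4+o(n)}$ for $\kappa>\kappa_2$. Thus $m$ is exponentially large in case (c).

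*Proof of 1.11(a).* Use Corollary 2.10 with $\beta=\beta_*$ and $Q=n$. Since $\kappa<\kappa_*<1/4$, we have $b\le e^{-cn}M^{-2}$. So $\max|R|=o(l/\sigma^2)$ with probability tending to one. But Lemma 2.5 gives $S(\delta)-S(x)\ge cl/\sigma^2$ for all $x\ge\delta+1$. □

For the other two parts, Lemma 2.5 gives

$$\frac{N(x)-S(0)}{lB}=\frac{R(x)}{lB}-(1+o(1))\frac{1-\rho(x)}B.\tag{4.1}$$

The last fraction is asymptotic to $x^2/2m^2$ for $x=o(\sigma)$, and is always at least $\frac13\min(x^2/m^2,1/B)$. Compare $x=L_n$ with $x=\delta$, using $\max|R|\le n^ClB$. Since $1/B$ is exponentially large, $L_n\le n^Cm$ and $Z_n\le n^C$ with probability tending to one.

*Proof of 1.11(b).* By Theorem 1.12, (4.1) converges in law to $X(x)-x^2/2\lambda^2$ on each finite set. By Corollary 3.8 and the bound just obtained, $L_n$ is tight. The limit process tends to $-\infty$ almost surely, by the Borel–Cantelli lemma, because $E|X(x)|$ is bounded. It has no ties, because $X(x)-X(x')$ is nondegenerate stable for distinct $x,x'\ge0$. So the location and size of the maximum converge jointly. □

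*Proof of 1.11(c).* Now (4.1) converges to $X$ on each finite set. It suffices to show that $\sup_{x\ge0}X(x)=\infty$ almost surely. For then $Z_n\to\infty$, while the maximum of (4.1) over any fixed finite set is tight.

For $\alpha=2$, the $X(x)$ with $x>0$ are independent standard normals. For $\alpha<2$, use the series representation [16]
$$X(x)=\sum_j\epsilon_jY_j\cos2\pi t_jx.$$
The $\epsilon_j$ are fair signs, the $t_j$ are uniform on $(0,\frac12)$, and the $Y_j$ are Poisson points with intensity proportional to $y^{-1-\alpha}$, all independent. Thus $\sum Y_j^2<\infty=\sum Y_j$, and $1,t_1,t_2,\dots$ are rationally independent.

The Riesz product $P_k(x)=\prod_{j\le k}(1+\epsilon_j\cos2\pi t_jx)$ is nonnegative. Its average over $x=\delta,\dots,\delta+J$ tends to 1 as $J\to\infty$. The average of $XP_k$ tends in probability to $\frac12\sum_{j\le k}Y_j$, since the terms $j>k$ have conditional variance tending to zero, by dominated convergence. Hence $\sup X\ge\frac12\sum_{j\le k}Y_j$ for every $k$. □

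**5. When $M$ is large.** Once $\kappa$ passes $\kappa_2$, no single frequency matters. This section completes the proof of Theorem 1.12, and then shows that $\kappa_2$ is the boundary for the law of [8] in pooled histograms.

Assume $\kappa>\kappa_2$. The identity

$$\frac d{d\beta}\,\frac{\log M+n\varphi(\beta)}\beta=\frac{n\eta(\beta)-\log M}{\beta^2}\tag{5.1}$$

and (2.7) show that for some fixed $\beta$ slightly above 2,

$$E\{2^iMw_i(\beta)^2\}\le e^{-cn}\quad\text{for all }i\le n.\tag{5.2}$$

Indeed, the left side is at most $C2^iM^{-1}[(Me^{i\varphi(\beta)})^{2/\beta}+(K^22^{-i})^{2/\beta}]$. Both terms increase with $i$ and are exponentially small at $i=n$.

LEMMA 5.3. *Uniformly in $i\le n$ and $d\in\mathbb Z$,*
$$E\sup_I\Big|2^i\sum_{j\in I}f_i(j)f_i(j+d)-1\{d=0\}\,p_i(I)\Big|\le e^{-cn},$$
*where $I$ is $\mathbb Z$ or any interval of length at most $M$.*

*Proof.* Let $U_i(s,d)=\sum_jf_i(j)f_i(j+d)e(sj)$. Then $U_0(s,d)=1\{d=0\}+O(n/M)$, and by (2.2),
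$$4U_i(s,d)=(1+e(sa_i))\,U_{i-1}(s,d)+U_{i-1}(s,d-a_i)+e(sa_i)\,U_{i-1}(s,d+a_i).$$
The numbers $U_{i-1}(s,\cdot)$ are the Fourier coefficients of a function whose $L^{\beta/2}$ norm is at most $\|F_{i-1}1_\Theta\|_\beta^2$. By Hölder and Hausdorff–Young, the average of $|U_{i-1}(s,d\pm a_i)|$ over $a_i$ is at most $Mw_{i-1}(\beta)^2$. Since $\hat p_i(s)=\frac12(1+e(sa_i))\hat p_{i-1}(s)$, induction and (5.2) give
$$E|2^iU_i(s,d)-1\{d=0\}\hat p_i(s)|\le e^{-cn}\quad\text{for every }s.$$
For $I=\mathbb Z$ take $s=0$. For an interval, integrate against the Fourier transform of its indicator. This is bounded by $\min(M,1/2\|s\|)$, whose integral is $O(n)$. □

In particular, $Mw_i(2)^2=\sum f_i^2\le2^{1-i}$ for all $i$, with overwhelming probability. Apply Proposition 2.9 with exponent 2 and $\tau$ near $\frac12$. With overwhelming probability,

$$\sup|f_i|\le n^C(2^iM)^{-1/2}\quad\text{for }n-2\log^2n\le i\le n.\tag{5.4}$$

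*Proof of Theorem 1.12 for $\kappa>\kappa_2$.* The bound on $\max|R|$ is (5.4). For the limit law, let $D=\lceil\log^2n\rceil$ and $i=n-D$. Condition on $a_1,\dots,a_i$, whose sum is $T_i$, and on the parity of $T$. Let $b$ be the vector of the last $D$ weights, and define the even function
$$W(y)=(2^i\sigma\sqrt{2\pi})^{1/2}f_i(T_i/2+y).$$
Then
$$R(x)/\sqrt l=2^{-D/2}\sum_{s\in\{\pm1\}^D}W(x-s\cdot b/2).$$
Put $H=\lceil M/K\rceil$. With probability tending to one, the following three statements hold.

(i) $|W|\le n^C$.

(ii) For each of the lags $d=\pm x_\mu-x_\nu$, uniformly in $y_0$,
$$H^{-1}\sum_{y=1}^HW(y_0+y)W(y_0+y+d)=1\{d=0\}\rho(y_0)+o(1).$$

(iii) For all $y_0$, all nonzero integers $k_1,k_2$, and all functions $g_1,g_2$ bounded by 1,
$$\Big|H^{-2}\sum_{y,z=1}^Hg_1(y)g_2(z)W(y_0+k_1y+k_2z)\Big|\le e^{-cn}.$$

Statement (i) is (5.4), and (ii) follows from (5.4) and Lemmas 2.5 and 5.3. For (iii), insert (2.1) and use Hölder's inequality with exponents $\beta,2\beta',2\beta'$. The transforms of $g_1$ and $g_2$ have $L^{2\beta'}$ norm at most $H^{1-1/2\beta'}$. The resulting bound is $K(2^i\sigma\sqrt{2\pi})^{1/2}w_i(\beta)$, and (5.2) applies.

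Consider a mixed moment of order $r$, allowing repeats among the $x_\nu$. It is $2^{-rD/2}$ times the sum of
$$E\prod_{\nu=1}^rW(x_\nu-s^\nu\cdot b/2)$$
over all $r\times D$ sign matrices with rows $s^\nu$. Translating $b$ by an integer vector with even sum and $\ell^1$ norm $O(H)$ changes its law by $O(1/K)$ in total variation. By (i), such translations are harmless even after summing over all the matrices.

Matrices with fewer than $2^{r/2}$ distinct columns contribute $O(n^{Cr}(1-c)^D)=o(1)$. For any other matrix, the column space $U\subset\mathbb Q^r$ has dimension $k\ge r/2$, since it contains at most $2^k$ sign vectors.

Say that $U$ *splits* if it contains two vectors, possibly equal, whose supports meet in exactly one index. This is the complexity-one condition of Green and Tao [10]. Multiples of the two vectors are the images of integer vectors $z_1,z_2$ of bounded $\ell^1$ norm, there being only boundedly many possible sets of columns. Translate $b$ by $2yz_1+2zz_2$, and average over $1\le y,z\le H$. One factor depends on both $y$ and $z$, and each other factor on at most one of them. By (i) and (iii), the term is exponentially small. So these matrices contribute $o(1)$.

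If $k>r/2$, then $U$ splits. To see this, use Horn's theorem [11]: a family of vectors is a union of two independent families if every subfamily has size at most twice its rank. Consider the images of the $r$ unit vectors in $\mathbb Q^r/U$. Choose a minimal subfamily whose size exceeds twice its rank, and remove one member. The rest divide into two independent families, and by counting, both span the removed member. The two resulting linear relations are the required vectors of $U$.

If $k=r/2$, all $2^k$ possible sign vectors of $U$ occur as columns. A linear form taking only the values $\pm1$ on $\{\pm1\}^k$ is a coordinate, up to sign. So the rows fall into $k$ classes, agreeing up to sign within each class. A class of size one makes $U$ split, so we may suppose every class is a pair. Each pairing and choice of relative signs accounts for $(1+o(1))2^{rD/2}$ matrices.

For each pair, choose two columns which differ only in that pair. Add $y$ to one of the corresponding weights, and subtract $y$ from the other. Average over $1\le y\le H$, independently for the different pairs. By (ii), the evenness of $W$, and $DM=o(\sigma)$, a pair with $s^\mu=\pm s^\nu$ contributes $\rho(x_\nu)1\{x_\nu=\pm x_\mu\}+o(1)$.

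Up to $o(1)$, the moments are thus those of a centered normal vector with covariances $\rho(x_\nu)[1\{x_\nu=x_\mu\}+1\{x_\nu=-x_\mu\}]$. Its characteristic function is the one asserted. □

Now take $q$ independent lists of $n$ weights, each conditioned to have even total. Let $\bar N,\bar S,\bar R$ be the sums of their functions $N,S,R$, and let $\bar L\ge0$ maximize $\bar N$. Put $\bar m=\sigma(ql)^{-1/4}$. With $\Phi$ the standard normal distribution function, define $u>0$ by
$$[1-\Phi(u)]\,\bar m\sqrt{\pi/2u}=1.$$

THEOREM 5.5. *Assume (1.1), and let $q$ be bounded by a fixed power of $n$.*

(a) *If $\kappa>\kappa_2$, there is a $C=C(\kappa)$ such that, when $q\ge n^C$, for all $y>0$ and real $z$,*
$$P\Big\{\frac{\sqrt u\,\bar L}{\bar m}\le y\ \text{ and }\ \frac{\bar N(\bar L)-\bar S(0)}{\sqrt{\bar S(0)}}\le u+\frac zu\Big\}\longrightarrow[2\Phi(y)-1]\exp(-e^{-z}).$$

(b) *If $\kappa<\kappa_2$, then $\bar L/\bar m$ and $|\bar N(\bar L)-\bar S(0)|/\sqrt{\bar S(0)}$ are at most $e^{-cn}$ with probability tending to one. So the limit law in (a) fails.*

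*Proof.* For (b), (5.1) gives a $\beta<2$ for which $b\le e^{-cn}l^{-1/2}$ in Corollary 2.10. Take $Q=nq$ there. Then $\max|\bar R|\le e^{-cn}\sqrt{ql}$ with probability tending to one. Both claims follow from Lemma 2.5, on comparing $\bar L$ with 0.

For (a), first consider one list. Let $\Gamma$ be the event that the conclusions of Lemma 2.5 and (5.4) hold for $i=n-1$. Put $Y(x)=R(x)1_\Gamma$, so $|Y|\le n^C\sqrt l$. On $\Gamma$ we have $S(0)=S_{n-1}(a_n/2)\sim l$, so $v=E\{S(0)1_\Gamma\}\sim l$.

Given $a_1,\dots,a_{n-1}$, the variable $a_n/2$ is uniform on a run of about $M/2$ lattice points. Writing $f(y)=f_{n-1}(T_{n-1}/2+y)$,
$$R(x)=2^{n-1}[f(a_n/2+x)+f(a_n/2-x)].$$
Average (2.1) over the run and use (2.4). This gives $|EY(x)|\le Cn2^{n/2}/M\le e^{-cn}\sqrt l$. Lemma 5.3 gives
$$EY(x)Y(x')=[1\{x=x'\}+1\{x=-x'\}]\,E\{N(x)1_\Gamma\}+O(le^{-cn}).$$
For $|x|\le K\bar m$, (1.3) shows that $|S(x)-S(0)|\le Cln^4x^2/M^2\le le^{-cn}$. Hence $E\{N(x)1_\Gamma\}=v+O(le^{-cn})$. So the vector $(Y(x)/\sqrt v:1\le x\le K\bar m)$ has covariance matrix within $\Delta=e^{-cn}$ of the identity, entry by entry.

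Use the following theorem of Chernozhukov, Chetverikov, Kato and Koike [6]. Take $q$ independent, identically distributed, centered vectors in $\mathbb R^d$, whose coordinates are bounded by $b\ge1$ and have variances in $[\frac12,2]$. The distribution function of their sum, divided by $\sqrt q$, is within $C(b^2\log^5(dq)/q)^{1/4}$ of the normal one with the same covariance. Here $b\le n^C$ and $\log d=O(n)$, so the error tends to zero if $q$ exceeds a suitable power of $n$.

Standardize the resulting normal vector and call it $G$; this alters its coordinates by exponentially small amounts, and its correlations are at most $2\Delta$ in size. Let $G^0$ have independent standard normal coordinates, and let $\zeta$ be a further independent standard normal, added to every coordinate. By Slepian's inequality, for any vector of thresholds $\mathbf y$,
$$P\{G\le\mathbf y\}\le P\{\sqrt{1-2\Delta}\,G^0+\sqrt{2\Delta}\,\zeta\le\mathbf y\},$$
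$$P\{G^0\le\mathbf y\}\le P\{G+\sqrt{2\Delta}\,\zeta\le\sqrt{1+2\Delta}\,\mathbf y\}.$$
So $G$ may be replaced by $G^0$, at the cost of exponentially small changes in the thresholds.

With overwhelming probability, $\Gamma$ and the conclusions of Lemma 2.5 hold for all $q$ lists. By Chebyshev's inequality, $\bar S(0)=qv(1+O_P(q^{-1/2}))$. Since $u$ is of order $\sqrt n$, we obtain, uniformly for $1\le x\le K\bar m$,
$$\frac{\bar N(x)-\bar S(0)}{\sqrt{\bar S(0)}}=\frac{\bar R(x)}{\sqrt{qv}}-(1+o_P(1))\frac{x^2}{2\bar m^2}+o_P(1/u).$$
At $x=0$ the left side is $O_P(1)$. For $x>K\bar m$ it is at most $n^C\sqrt q-cK^2$. Neither range affects a maximum near $u$.

Finally, fix $\theta>0$ and $0\le y_1<y_2\le\infty$. Sum over those $x\le K\bar m$ with $y_1<\sqrt u\,x/\bar m\le y_2$. Mills' ratio and the definition of $u$ give
$$\sum_x\Big[1-\Phi\Big(u+\frac zu+\frac{\theta x^2}{2\bar m^2}\Big)\Big]\longrightarrow e^{-z}\sqrt{\frac2\pi}\int_{y_1}^{y_2}e^{-\theta s^2/2}\,ds.$$
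The terms are dominated by means of $1-\Phi(t+h)\le[1-\Phi(t)]e^{-th}$ for $t,h\ge0$. Let $\theta$ approach 1 from either side.

Center the maxima over $\sqrt u\,x/\bar m\le y$ and over its complement at $u$, and multiply them by $u$. They converge to independent variables with distribution functions $\exp(-pe^{-z})$ and $\exp(-(1-p)e^{-z})$, where $p=2\Phi(y)-1$. The chance that the first is the larger, and is at most $z$, equals $p\exp(-e^{-z})$. □

*Note.* The location in (a) is half-normal only because the histogram is symmetric. I expect (a) to hold for $q=1$ as well, but the proof depends on pooling.
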